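\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\bPhi}{\bar\Phi}
\DeclareMathOperator*{\argmin}{argmin}

\title{Minimum-Energy Structural Change Detection\\ Is as Hard as Finding Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural changes in a regression can be dated by choosing the partition whose regime-wise residuals are closest to each other in energy distance. Malo, Viitasaari, Gorskikh and Ilmonen introduced this principle, together with a dynamic program intended to find the global minimizer for $k$ change points and $T$ observations in $O(T^2)$ operations. We study the worst-case complexity of the minimization, for the $V$-statistic form of the criterion and for convex losses and penalties of polynomial growth. The dynamic program can miss the minimum by an arbitrarily large factor on nine observations. Already with one response and one regressor, the problem is NP-hard when $k$ is part of the input. For fixed $k\geq2$, the exponent of $T$ in the running time is at least $\kappa_w k$, where $\kappa_w$ is the optimal exponent per clique vertex for the maximum-weight clique problem. Provided that the individual regressions can be fitted efficiently, the exponent $\kappa_wk+o(k)$ is attained, and if $\kappa_w=1$, grid search has the optimal exponent for every $k\geq6$. Under the same proviso, a relative error $\delta\in(0,1]$ is achievable in time $T^{O(\min(k,1/\delta))}$. This exponent is optimal up to a constant factor under the gap exponential time hypothesis.
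\end{abstract}

\section{Introduction}

Many estimators of multiple change points are defined as minimizers of a criterion over all partitions of the time axis. With $T$ observations and $k$ change points, the number of partitions is of order $T^k$. Such estimators are practical because dynamic programming usually removes $k$ from the exponent \citep{fisher58,bai-perron03}.

\citet{malo18} proposed a non-parametric criterion for systems of regressions. A penalized regression is fitted in each candidate regime, and the partition is chosen to minimize the multi-sample energy distance between the residual samples. Their paper has a statistical part, on consistency, and a computational part. The latter states that a dynamic program finds the global minimizer with $O(T^2)$ operations for any fixed $k$. It also offers a faster heuristic without a guarantee. This raises the question of how fast an algorithm with a guarantee can be.

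We have two aims. The first is to prove lower bounds. We show that the proposed recursion is not exact, and that its error is not bounded by any constant factor. It keeps one partial partition for each end date, whereas an exact recursion of this type must keep at least of order $(T/\log T)^{k-1}$ of them, out of at most $T^{k-1}$. We then bound the running time of arbitrary algorithms. All lower bounds use a single equation with a single regressor, and they cover least squares, least absolute deviations, ridge and lasso fits.

The second aim is to match these bounds. Let $e_k(\delta)$ be the best exponent of $T$ for minimizing the criterion up to relative error $\delta$. Let $\kappa_w$ and $\kappa_u$ be the best exponents per clique vertex for the weighted and the unweighted clique problem. For one response, one regressor and efficiently computable fits, we obtain
\[
e_k(0)=\kappa_wk+o(k),\qquad e_k(T^{-\theta})=\kappa_uk+o(k),\qquad e_k(\delta)=\Theta\bigl(\min(k,1/\delta)\bigr),
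\]
where $\theta>0$ and $\delta\in(0,1]$ do not depend on $T$. The first two relations need no complexity hypothesis, and the corresponding lower bounds hold for every $k\geq2$ without the $o(k)$ term. Both constants are positive under the exponential time hypothesis (ETH). The lower bound in the third relation assumes the gap version of that hypothesis (Gap-ETH). These are worst-case results for the $V$-statistic form of the criterion. They do not concern the consistency of the estimator or its behavior on typical samples.

The closest change point criteria in the literature are tractable. Least squares and kernel criteria are sums of costs of single segments \citep{bai-perron03,arlot19}. Energy statistics were used for distributional changes by \citet{matteson-james14}, and the global criterion of \citet{james-matteson15} compares adjacent segments only. Criteria that couple distant segments are less well understood. \citet{gionis-mannila03} proved NP-hardness of segmenting multivariate sequences when a limited number of levels has to be reused. \citet{wang21} observed that a group lasso penalty across regimes obstructs dynamic programming, and described an exhaustive search for that case. We know of no earlier lower bound or approximation guarantee for the criterion of \citet{malo18}.

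On the side of complexity theory, the nearest work is that of \citet{altschuler22}. They reduce the clique problem to choosing one vector from each of $k$ lists so as to minimize the variance. We borrow their use of edge-indicator vectors of controlled norm. Listing tuples of vertices along a sequence of observations was used by \citet{backurs-tzamos17} for hidden Markov models. Our upper bounds adapt the grouping method of \citet{nesetril-poljak85} and the sampling argument of \citet{inaba94}.

Our main contribution is the passage from lists of vectors to a scalar regression series, which meets three obstacles. First, the vectors have to arise as empirical distributions of one-dimensional residuals, and these residuals are refitted for every partition. Second, a change point may fall anywhere, and moving it alters both neighboring regimes as well as their weights in the criterion. Third, a sharp exponent requires a series that is hardly longer than the lists.

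Section~\ref{sec:model} defines the criterion and the computational problem, and Section~\ref{sec:energy} collects the properties of energy distance that we need. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:upper} the algorithms. Section~\ref{sec:conclusions} concludes. Complete proofs are in Appendix~A.

\section{Model}\label{sec:model}

The data are $(x_t,y_t)\in\R^p\times\R^q$, $t=1,\dots,T$, with $p$ and $q$ fixed. We write $|\cdot|$ for the Euclidean norm and $[N]=\{1,\dots,N\}$. On an interval $I$ of dates, the coefficients are estimated by
\begin{equation}\label{eq:fit}
\hat\beta_I\in\argmin_\beta\ \sum_{t\in I}\psi(x_t'\beta-y_t)+\gamma_T\varphi(\beta).
\end{equation}
Ties are resolved by any rule that depends only on $T$ and the data in $I$. The sample of residuals $\hat u_t=y_t-x_t'\hat\beta_I$, $t\in I$, is denoted by $U(I)$.

A partition $0=T_0<T_1<\dots<T_{k+1}=T$ has regimes $I_j=\{T_{j-1}+1,\dots,T_j\}$, with lengths $n_j$ and residual samples $U_j=U(I_j)$. For two samples $U$ and $U'$, let $\mu_\alpha(U,U')$ be the average of $|u-u'|^\alpha$ over all $u\in U$ and $u'\in U'$, and put
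\[
\mathcal E_\alpha(U,U')=2\mu_\alpha(U,U')-\mu_\alpha(U,U)-\mu_\alpha(U',U').
\]
The criterion to be minimized is the between-sample dispersion of \citet{rizzo-szekely10},
\begin{equation}\label{eq:criterion}
S_\alpha=\sum_{1\leq i<j\leq k+1}\frac{n_in_j}{2T}\,\mathcal E_\alpha(U_i,U_j).
\end{equation}

\begin{remark}\label{rem:V}
The within-sample averages above include the diagonal. \citet{malo18} use this $V$-statistic form in their consistency proofs, and their Corollary~1 and Proposition~3 require it. Their Section~3.1 displays a variant without the diagonal. That variant can be negative, and we do not treat it.
\end{remark}

Assumptions \ref{as:1} and \ref{as:2} below are in force throughout. Assumption \ref{as:3} is used only for the upper bounds.

\begin{assumption}\label{as:1}
The numbers $\alpha\in(0,2)$ and $\rho\in[0,1)$ are fixed and rational. A partition is admissible if $n_j\geq\rho T/(k+1)$ for all $j$.
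\end{assumption}

\begin{assumption}\label{as:2}
The functions $\psi$ and $\varphi$ are convex, non-negative, zero at the origin and bounded by polynomials. Moreover, $\psi(u)>0$ for $u\neq0$, and $0\leq\gamma_T\leq T$.
\end{assumption}

\begin{assumption}\label{as:3}
For every $b$, given integer data bounded by $T^b$ and an interval $I$, the residuals $U(I)$ can be computed to within $T^{-b}$ in time $O(T^4)$.
\end{assumption}

The first assumption allows every minimum regime length $\varepsilon T$ with rational $\varepsilon<1/(k+1)$. The second covers the squared, absolute, Huber and quantile losses, with a lasso penalty, a ridge penalty or none. The third holds, for example, for least squares, and for the lasso with $p=q=1$ and an easily computed $\gamma_T$.

Let $S_\alpha^\star$ be the minimum of \eqref{eq:criterion} over admissible partitions. Algorithms are deterministic and run on a random access machine with words of logarithmic length. We define $e_k(\delta)$ as the infimum of all $e\geq1$ with the following property. For every $b\geq1$, there is an algorithm with running time $O(T^e)$ that takes integer data bounded by $T^b$ and returns an admissible partition, whenever one exists, with
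\begin{equation}\label{eq:task}
S_\alpha\leq(1+\delta)S_\alpha^\star+T^{-b}.
\end{equation}
The term $T^{-b}$ removes the need to compare irrational numbers exactly. For least squares with $p=q=\alpha=1$ and fixed $k$, the values of $S_\alpha$ are fractions with polynomially bounded denominators, so $e_k(0)$ is the exponent of exact minimization.

We compare these exponents with those of two problems on $m$-partite graphs with $n$ vertices in each part. Let $\cl_u(m)$ be the infimum of all $e\geq2$ such that an $m$-clique, if there is one, can be found in time $O(n^e)$. Let $\cl_w(m)$ be the infimum of all $e\geq2$ such that, for every $b$, an $m$-clique of maximum weight can be found in time $O(n^e)$ in a complete $m$-partite graph with integer edge weights in $[1,n^b]$. Set
\[
\kappa_u=\inf_{m\geq3}\frac{\cl_u(m)}{m},\qquad \kappa_w=\inf_{m\geq3}\frac{\cl_w(m)}{m}.
\]
Clearly $\kappa_u\leq\kappa_w\leq1$. Fast matrix multiplication gives $\kappa_u<0.8$ \citep{nesetril-poljak85,coppersmith90}. The minimum-weight clique conjecture used by \citet{backurs-tzamos17} would give $\kappa_w=1$, but our propositions do not assume it.

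ETH is equivalent to the existence of $\sigma>0$ such that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $O(2^{\sigma n})$ \citep{ipz01}. By a standard argument it implies $\kappa_u\geq\sigma/3$: divide the clauses into $m$ groups, take the at most $8^{\lceil n/m\rceil}$ satisfying assignments of each group as vertices, and join the compatible ones.

\section{Energy distance}\label{sec:energy}

Energy distance is a squared distance between means in a Hilbert space \citep{schoenberg38,sejdinovic13}. We record this representation with two quantitative consequences.

\subsection{Two samples}

Fix a smooth function $\chi:\R\to[0,1]$ that equals one on $[-1/4,1/4]$ and zero outside $(-1/2,1/2)$. For a real sample $U$ and $a>0$, let $\chi_a(U)$ be the average of $\chi(u/a)$ over $u\in U$.

\begin{lemma}\label{lem:embed}
There are a real Hilbert space $\Hil$ and a map $\Phi:\R^q\to\Hil$ with $\|\Phi(u)-\Phi(v)\|^2=|u-v|^\alpha$. If $\bPhi(U)$ denotes the average of $\Phi$ over $U$, then $\mathcal E_\alpha(U,U')=2\|\bPhi(U)-\bPhi(U')\|^2$. For $q=1$, there is $c_\alpha>0$ such that, for all $a>0$,
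\[
\|\bPhi(U)-\bPhi(U')\|^2\geq c_\alpha a^\alpha\bigl(\chi_a(U)-\chi_a(U')\bigr)^2.
\]
\end{lemma}

\subsection{Several samples}

\begin{corollary}\label{cor:multi}
Write $\bPhi_j=\bPhi(U_j)$. For every $z\in\Hil$,
\begin{equation}\label{eq:anova}
S_\alpha=\sum_{i<j}\frac{n_in_j}{T}\|\bPhi_i-\bPhi_j\|^2
=\sum_jn_j\|\bPhi_j-z\|^2-\frac1T\Bigl\|\sum_jn_j(\bPhi_j-z)\Bigr\|^2.
\end{equation}
Furthermore:
\begin{enumerate}
\item[(i)] If every residual is moved by at most one, then $S_\alpha^{1/2}$ changes by at most $T^{1/2}$.
\item[(ii)] If $q=1$ and $|\chi_a(U_i)-\chi_a(U_j)|\geq T^{-2}$ for some $i$ and $j$, then $S_\alpha\geq c_\alpha a^\alpha T^{-5}$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~A.1. Formula \eqref{eq:anova} shows where the computational difficulty comes from. Suppose that the residuals did not depend on the partition, as in distributional change point analysis. Taking $z$ to be the pooled mean of $\Phi$ would then make $S_\alpha$ a sum of costs of single regimes. In a regression, the residual of an observation depends on the regime to which it is assigned. The pooled mean therefore moves with the partition, and it couples all change points.

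\section{Lower bounds}\label{sec:lower}

In this section $p=q=1$. We control the fitted coefficients through $k+1$ observations of high leverage, which we call \emph{anchors}.

\begin{lemma}\label{lem:anchor}
There is an integer $C_0\geq1$, depending only on $\psi$ and $\varphi$, with the following property. Suppose that a series contains $k+1\geq2$ anchors, the $j$th in time order being $(x_t,y_t)=(K,jK)$. Suppose that all other observations satisfy $|x_t|,|y_t|\leq Y$, where $Y\geq1$ and $K\geq(TY)^{C_0}$.
\begin{enumerate}
\item[(i)] If an interval $I$ contains the $j$th anchor and no other, then its residuals satisfy $|\hat u_t-(y_t-jx_t)|\leq1$ for all $t\in I$.
\item[(ii)] If some regime of a partition with $k$ change points does not contain exactly one anchor, then $S_\alpha\geq c_\alpha K^\alpha T^{-5}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~A.2. In case (i), we call $y_t-jx_t$ the \emph{ideal residual}.

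\subsection{Two change points}

The recursion of \citet[Section~6.1]{malo18} first finds, for each date $t$, the best split of the first $t$ observations into two regimes. Each later stage appends one regime to a stored partition and again stores a single partition for each end date.

\begin{proposition}\label{prop:nine}
Let $k=2$, $T=9$ and $\rho\leq2/3$. The ratio between the criterion of the partition returned by this recursion and $S_\alpha^\star$ is unbounded over integer data.
\end{proposition}

The example is
\begin{equation}\label{eq:nine}
\begin{array}{c|ccccccccc}
t&1&2&3&4&5&6&7&8&9\\\hline
x_t&K&0&Z+h&K&0&0&K&0&0\\
y_t&K&Z&2(Z+h)&2K&Z&Z&3K&Z&Z
\end{array}
\end{equation}
with $1\ll h\ll Z\ll K$. The only good partition has three regimes of length three. On the first six observations, however, a split after the second one is better than a split after the third, so the recursion discards the split that it later needs. Appendix~A.3 gives the calculation.

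\subsection{Multiple change points}

The remaining lower bounds come from a single encoding of the following \emph{selection problem}. Its input is a set $D$ of $d$ elements with integer weights $1\leq w_c\leq H$, a list $A_j(1),\dots,A_j(N)$ of subsets of $D$ for each $j\in[k]$, and one further subset $A_{k+1}$. Here $H$ is an integer, and each of these subsets has total weight at most $H$. A selection $a\in[N]^k$ picks the sets $A_j=A_j(a_j)$, and its value is
\[
V(a)=\sum_{1\leq i<j\leq k+1}w(A_i\cap A_j).
\]
The task is to find a selection with the maximum value $V^\star$.

Let $L=\lceil2N/(1-\rho)\rceil$, let $\ell$ be the number of binary digits of $2HL$, and put
\[
d'=d+2(k+1)\ell,\qquad M=2d'+1,\qquad T=(k+1)LM,\qquad G=k(k+1)H.
\]
We extend $V$ to $\mathcal A=\{N-L+1,\dots,N\}^k$ by setting $A_j(a_j)=\emptyset$ for $a_j\leq0$. For $a\in\mathcal A$, let $\pi(a)$ be the partition with change points $T_j=(jL-N+a_j)M$.

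\begin{proposition}\label{prop:encode}
Given a selection problem with $k\geq2$, one can compute in time $T\log^{O(1)}(TH)$ a number $\Lambda\geq8$ and an integer series of length $T$ with the following properties. The entries are bounded by $(TH)^{C_1}$, where $C_1$ depends only on $\alpha$, $\psi$ and $\varphi$.
\begin{enumerate}
\item[(i)] For every $a\in\mathcal A$, the partition $\pi(a)$ satisfies $|S_\alpha/\Lambda-(G-V(a))|\leq1/8$. It is admissible if $a\in[N]^k$.
\item[(ii)] Every other partition with $k$ change points satisfies $S_\alpha\geq3\Lambda G$.
\item[(iii)] Only the last $M$ observations depend on $A_{k+1}$.
\end{enumerate}
\end{proposition}

The proof, in Appendix~A.4, has four steps. In step 1 we pad the sets with auxiliary elements, so that the set carried by a regime has weight proportional to the length of that regime. This cancels the dependence of \eqref{eq:anova} on the regime lengths. In step 2 we give each element its own site on the real line, and record membership in a set by a small displacement of one residual at that site. The series consists of blocks of length $M$, and each block turns one entry of a list into the next. Step 3 shows that change points inside blocks are too costly. Step 4 shows that displacements at different sites are almost orthogonal in $\Hil$, so that the last term of \eqref{eq:anova} counts intersections.

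\begin{corollary}\label{cor:decode}
Let $0\leq\delta\leq1$. From any partition of this series with $S_\alpha\leq(1+\delta)S_\alpha^\star+1$, one can read off a selection $a\in[N]^k$ with $V(a)\geq V^\star-\delta G-1/2$.
\end{corollary}

\begin{proof}
By (i), $S_\alpha^\star/\Lambda\leq G-V^\star+1/8$. The given partition thus has $S_\alpha/\Lambda\leq G-V^\star+\delta G+3/8<3G$. By (ii) it equals $\pi(a)$ for some $a\in\mathcal A$, and (i) gives $V(a)\geq V^\star-\delta G-1/2$. Replacing each $a_j\leq0$ by $1$ does not decrease $V$.
\end{proof}

\subsection{Recursions}

One might try to repair the recursion by storing more candidates. We say that a procedure has \emph{width} $B$ if it works as follows. For each date $t$, it stores at most $B$ partitions of the first $t$ observations into $k$ regimes, chosen as an arbitrary function of these observations and of $T$. It then returns one stored partition, completed by a last regime. This is a simple case of the width measure of \citet{alekhnovich11}. The recursion of \citet{malo18} has width one, and width $T^{k-1}$ always suffices.

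\begin{proposition}\label{prop:width}
Fix $k\geq2$. For arbitrarily large $T$, there are $N^k$ series of length $T$, with $N=\Theta(T/\log T)$, that differ only in their last $O(\log T)$ observations and have unique, pairwise different global minimizers. A procedure of width $B$ finds the minimizer for at most $BN$ of them. An exact procedure therefore needs $B\geq N^{k-1}$.
\end{proposition}

This bound needs no complexity hypothesis. It is proved in Appendix~A.5.

\subsection{Arbitrary algorithms}

\begin{proposition}\label{prop:clique}
For every $k\geq2$ and $\theta>0$,
\[
e_k(0)\geq\kappa_wk\qquad\text{and}\qquad e_k(T^{-\theta})\geq\kappa_uk.
\]
When $k$ is part of the input, it is NP-hard to find an admissible partition with $S_\alpha\leq S_\alpha^\star+1$, even for integer data bounded by a fixed power of $T$.
\end{proposition}

In the proof (Appendix~A.6), each change point selects many vertices of a clique at once. The lists are then much longer than the blocks, and nothing is lost in the exponent.

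For a constant relative error we use Gap-ETH \citep{dinur16,manurangsi17} in the following form. There are $\eta,\sigma\in(0,1]$ and an integer $\Delta$ such that no algorithm with running time $O(2^{\sigma n})$ solves this problem: given a 3-CNF formula with $n$ clauses, in which each variable occurs in at most $\Delta$ clauses, decide whether it is satisfiable or every assignment violates at least $\eta n$ clauses. The bound on occurrences follows from the usual formulation, which has linearly many clauses, by the linear-size reduction of \citet{py91}.

\begin{proposition}\label{prop:gap}
Under Gap-ETH, there is $c>0$ such that $e_k(\delta)\geq c\min(k,1/\delta)$ for all $k\geq2$ and all constants $\delta\in(0,1]$.
\end{proposition}

The proof is in Appendix~A.7.

\section{Computing and approximating the minimizer}\label{sec:upper}

We now allow any fixed $p$ and $q$, and assume \ref{as:3}. The energy distances between all pairs of intervals can then be tabulated in time $T^{6+o(1)}$. This accounts for the constant $6$ below, which we have not optimized.

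\subsection{High accuracy}

The reduction from cliques has a converse, so any progress on the clique problems carries over to the change point problem for large $k$.

\begin{proposition}\label{prop:upper}
Under \ref{as:3}, $e_k(0)\leq\max(k,6)$. For $k\geq m\geq3$ and $\theta>0$,
\begin{align*}
e_k(0)&\leq\max\Bigl\{6,\ \frac{\cl_w(m)}{m}\,k+m-1\Bigr\},\\
e_k(T^{-\theta})&\leq\max\Bigl\{6,\ \frac{\cl_u(m)}{m}\,k+m-1+\theta\binom m2\Bigr\}.
\end{align*}
\end{proposition}

The algorithm enumerates $m-1$ of the change points and treats the possible subdivisions of the $m$ resulting periods as vertices. See Appendix~A.8.

\subsection{Constant relative error}

Dynamic programming becomes valid once the pooled mean in \eqref{eq:anova} is replaced by a fixed center. Let $s=\lceil1/\delta\rceil$.

\emph{Step 1}: For each $s$-tuple of intervals $J_1,\dots,J_s$, form the center $z=s^{-1}\sum_i\bPhi(U(J_i))$.

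\emph{Step 2}: For each center, minimize the additive cost $\sum_jn_j\|\bPhi_j-z\|^2$ over admissible partitions by ordinary dynamic programming.

\emph{Step 3}: Return the partition with the smallest cost found.

\begin{proposition}\label{prop:ptas}
Under \ref{as:3}, for every constant $\delta\in(0,1]$, this algorithm achieves \eqref{eq:task} and gives $e_k(\delta)\leq\max\{6,2\lceil1/\delta\rceil+2\}$. Its running time is polynomial even when $k$ is part of the input.
\end{proposition}

The proof is in Appendix~A.9. Combining Propositions~\ref{prop:clique}--\ref{prop:ptas}, and taking the infimum over $m$ after letting $k\to\infty$ in Proposition~\ref{prop:upper}, gives the result announced in the introduction.

\begin{corollary}\label{cor:main}
Let $p=q=1$, let $k\geq2$, and assume \ref{as:1}--\ref{as:3}.
\begin{enumerate}
\item[(i)] We have $\kappa_wk\leq e_k(0)\leq\kappa_wk+o(k)$. In particular, $e_k(0)=k$ for all $k\geq6$ if and only if $\kappa_w=1$.
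\item[(ii)] For every fixed $\theta>0$, we have $\kappa_uk\leq e_k(T^{-\theta})\leq\kappa_uk+o(k)$.
\item[(iii)] For every constant $\delta\in(0,1]$, we have $e_k(\delta)\leq6\min(k,1/\delta)$. Under Gap-ETH, also $e_k(\delta)\geq c\min(k,1/\delta)$.
\end{enumerate}
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

Making refitted residuals as homogeneous as possible is a harder task than minimizing a sum of segment costs. In the worst case it is a weighted clique problem, even for one equation with one regressor, and under ETH its time exponent grows linearly with the number of change points. A constant relative error can be guaranteed with an exponent that does not depend on $k$. Under Gap-ETH, the order of this exponent in $1/\delta$ cannot be improved.

Our hard series contain observations of high leverage and are not drawn from the stochastic model of \citet{malo18}. They are therefore compatible with the good simulation performance reported there. We have not settled the complexity for a model with only an intercept, or for the variant of the criterion mentioned in Remark~\ref{rem:V}.

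\section*{Appendix A: Technical proofs}

\subsection*{A.1. Proof (of Lemma~\ref{lem:embed} and Corollary~\ref{cor:multi})}

Let $\Hil$ be the complex space $L^2(\R^q,C|s|^{-q-\alpha}ds)$, regarded as a real Hilbert space, and let $\Phi(u)(s)=e^{iu's}-1$. This function belongs to $\Hil$ because $0<\alpha<2$. By rotation and scaling,
\[
\|\Phi(u)-\Phi(v)\|^2=2C\int\bigl(1-\cos((u-v)'s)\bigr)|s|^{-q-\alpha}ds=|u-v|^\alpha
\]
for a suitable $C>0$. Hence $\mu_\alpha(U,U')$ equals $\|\bPhi(U)-\bPhi(U')\|^2$ plus the empirical variances of $\Phi$ over $U$ and over $U'$. The variances cancel in $\mathcal E_\alpha$, which gives the stated formula.

For $q=1$, write $\chi(u)=\int\hat\chi(s)e^{ius}ds$ with $\hat\chi$ rapidly decreasing. Then
\[
\chi_a(U)-\chi_a(U')=\int a\hat\chi(as)\bigl(\bPhi(U)-\bPhi(U')\bigr)(s)\,ds.
\]
By the Cauchy--Schwarz inequality, the square of this quantity is at most
\[
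\|\bPhi(U)-\bPhi(U')\|^2\,C^{-1}a^{-\alpha}\int|\hat\chi(s)|^2|s|^{1+\alpha}ds.
\]
This proves the lemma.

The first equality in \eqref{eq:anova} follows from the lemma, and the second from expanding the squares. Taking $z$ to be the pooled mean shows that $S_\alpha^{1/2}$ is the norm of an orthogonal projection of $(\Phi(\hat u_t))_{t\leq T}\in\Hil^T$. The projection is onto the sequences that are constant on regimes and sum to zero. Moving every residual by at most one moves this vector by at most $T^{1/2}$, which proves (i). For (ii), keep one term of the first sum in \eqref{eq:anova} and apply the lemma. \qed

\subsection*{A.2. Proof (of Lemma~\ref{lem:anchor})}

Let $\psi_0=\min_{|u|=1}\psi(u)>0$. Convexity gives $\psi(u)\geq\psi_0|u|$ for $|u|\geq1$. For an interval $I$, let $F_0$ be the objective in \eqref{eq:fit} with the anchor terms removed. It is convex and non-negative. Since $k+1\leq T$, Assumption \ref{as:2} gives $F_0(\beta)\leq E:=(TY)^{C}$ for $|\beta|\leq k+2$, where $C$ depends only on $\psi$ and $\varphi$. As $TY\geq2$, we can choose $C_0$ so that $K\geq4\max(Y,E/\psi_0)$.

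(i) The objective is $F(\beta)=\psi(K(\beta-j))+F_0(\beta)$. For $s=\pm1$, convexity gives
\[
F_0(j+s/K)-F_0(j)\geq\frac{F_0(j)-F_0(j-s)}{K}\geq-\frac EK.
\]
Thus $F(j+s/K)-F(j)\geq\psi_0-E/K>0$. Since $F$ is convex, all its minimizers lie within $1/K$ of $j$. The claim follows because $|x_t|\leq K$ for all $t$.

(ii) There are as many anchors as regimes. So one regime $I$ has no anchor, and another regime $I'$ has at least two. On $I$ we have $\psi(-\hat u_t)\leq F_0(\hat\beta_I)\leq F_0(0)\leq E$. Hence $|\hat u_t|\leq\max(1,E/\psi_0)\leq K/4$, and $\chi_K(U(I))=1$. On $I'$, the residuals of two anchors differ by at least $K$, so one of them has absolute value at least $K/2$. Hence $\chi_K(U(I'))\leq1-1/T$, and Corollary~\ref{cor:multi}(ii) applies. \qed

\subsection*{A.3. Proof (of Proposition~\ref{prop:nine})}

In \eqref{eq:nine}, take an integer $h\geq4$ and put $Z=h^2$, $Y=2(Z+h)$ and $K=(9Y)^{C_0}$. The anchors are at dates $1$, $4$ and $7$. Observation $3$ has ideal residual $Z+h$ in the first regime and $0$ in the second.

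The partition $(T_1,T_2)=(3,6)$ has the ideal samples $(0,Z,Z+h)$, $(0,Z,Z)$ and $(0,Z,Z)$. Their criterion is $2h^\alpha/9$, so Corollary~\ref{cor:multi}(i) gives $S_\alpha^\star=O(h^\alpha)$.

Every other partition has $S_\alpha\geq c_\alpha9^{-5}h^{2\alpha}$. If some regime does not contain exactly one anchor, this follows from Lemma~\ref{lem:anchor}(ii). Otherwise $T_1\leq3$ and $4\leq T_2\leq6$, and Lemma~\ref{lem:anchor}(i) gives $\chi_Z(U_1)=1/T_1$ and $\chi_Z(U_3)=1/(9-T_2)$. These differ by at least $1/12$ unless $(T_1,T_2)=(3,6)$, so Corollary~\ref{cor:multi}(ii) applies.

Now consider the first six observations alone. The split at $2$ is allowed because $\rho\leq2/3$. Its ideal samples are $(0,Z)$ and $(0,0,Z,Z)$, with criterion zero. The split at $3$ has ideal criterion $h^\alpha/6$. By Corollary~\ref{cor:multi}(i), the split at $3$ is not optimal for large $h$. This remains true if the criterion of the six observations is normalized by $9$ instead of $6$. The recursion therefore cannot return $(3,6)$, and the ratio is at least a constant multiple of $h^\alpha$. \qed

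\subsection*{A.4. Proof (of Proposition~\ref{prop:encode})}

\textbf{Step 1: We pad the sets to prescribed weights.}

Give each $c\in D$ the new weight $W_c=Lw_c$. Add $2(k+1)$ disjoint pools of auxiliary elements, two for each $j\in[k+1]$. Each pool has $\ell$ elements, with weights $1,2,\dots,2^{\ell-1}$. Every integer in $[0,2HL]$ is thus the weight of a unique subset of each pool. We identify the enlarged set with $[d']$. All its weights lie in $[1,2HL]$.

For $j\in[k+1]$ and $0\leq r\leq L$, we define sets $P_j(r)$ and $Q_j(r)$ with
\begin{equation}\label{eq:weights}
W(P_j(r))=W(Q_j(r))=2Hr.
\end{equation}
The set $Q_j(r)$ is the subset of weight $2Hr$ of the first pool of $j$. For $j\leq k$, put $P_j(r)\cap D=A_j(r-L+N)$. Let $P_{k+1}(r)\cap D$ be $A_{k+1}$ if $r=L$, and empty otherwise. Since $L\geq2N$, the set $P_j(r)\cap D$ can be non-empty only if $r\geq L/2$, and then its weight is at most $LH\leq2Hr$. We complete it to weight $2Hr$ with elements of the second pool of $j$. Note that $P_j(0)=Q_j(0)=\emptyset$.

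\medskip
\textbf{Step 2: We construct the series.}

Put
\[
\lambda=(8HT^4)^2,\qquad \Lambda=\frac{2\lambda}{M(k+1)},\qquad h_c=\bigl\lfloor(\lambda W_c)^{1/\alpha}\bigr\rfloor,\qquad h=\max_ch_c.
\]
Then $\Lambda\geq2\lambda/T\geq8$. Let $Z$ be a power of $TH$, with an integer exponent depending only on $\alpha$, so large that
\begin{equation}\label{eq:Z}
Z\geq4h,\qquad (Z/2)^{2-\alpha}\geq h^2,\qquad c_\alpha Z^\alpha T^{-5}\geq3\Lambda G.
\end{equation}
Let $Y=TZ$ and $K=(TY)^{C_0}$.

Divide the dates into $k+1$ consecutive \emph{stretches}, each made of $L$ \emph{blocks} of length $M$. In each block, the first date belongs to site $0$, and two dates belong to each site $c\in[d']$. Each date $t$ receives two numbers $f_t$ and $g_t$. At site $0$ both are zero. At a site $c\geq1$, each of them is either the low value $cZ$ or the high value $cZ+h_c$. Among the two dates of site $c$ in block $r$ of stretch $j$, the number of high values is
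\begin{equation}\label{eq:high}
\begin{aligned}
&1+\mathbf 1\{c\in P_j(r)\}-\mathbf 1\{c\in P_j(r-1)\}&&\text{for }f,\\
&1+\mathbf 1\{c\in Q_j(L-r+1)\}-\mathbf 1\{c\in Q_j(L-r)\}&&\text{for }g.
\end{aligned}
\end{equation}
Both numbers lie in $\{0,1,2\}$. Low values are placed first.

The first date of stretch $j$ is the anchor $(K,jK)$. At all other dates of stretch $j$, set
\[
x_t=f_t-g_t,\qquad y_t=jx_t+f_t.
\]
Then $y_t-jx_t=f_t$ and $y_t-(j+1)x_t=g_t$. Moreover, $|x_t|\leq h$ and $|y_t|\leq(k+2)h+d'Z\leq Y$, so Lemma~\ref{lem:anchor} applies.

All parameters are bounded by powers of $TH$ whose exponents depend only on $\alpha$, $\psi$ and $\varphi$. Since $\alpha$ is rational, each $h_c$ can be found by binary search. This gives the bounds on the entries and on the running time. The set $A_{k+1}$ enters only through $P_{k+1}(L)$, which is used only in the last block. This proves (iii).

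\medskip
\textbf{Step 3: We show that partitions other than $\pi(a)$, $a\in\mathcal A$, have $S_\alpha\geq3\Lambda G$.}

If some regime does not contain exactly one anchor, this follows from Lemma~\ref{lem:anchor}(ii), $K\geq Z$ and \eqref{eq:Z}. Otherwise $(j-1)LM<T_j\leq jLM$ for all $j\in[k]$. Regime $j$ then consists of a possibly empty final part of stretch $j-1$, with ideal residuals $g_t$, and an initial part of stretch $j$, with ideal residuals $f_t$.

By Lemma~\ref{lem:anchor}(i), the residuals at site $0$ lie in $[-1,1]$, and all others are at least $Z-1$. Hence $\chi_Z(U_j)$ is the fraction of dates in regime $j$ that belong to site $0$. The average of these fractions with weights $n_j/T$ is $1/M$.

If every $n_j$ is divisible by $M$, the partition is of the form $\pi(a)$. If some $n_j$ is not, the corresponding fraction differs from $1/M$, so two of the fractions differ from each other. Their denominators are at most $T$, so the difference is at least $T^{-2}$. Corollary~\ref{cor:multi}(ii) and \eqref{eq:Z} now prove (ii).

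\medskip
\textbf{Step 4: We evaluate the criterion at $\pi(a)$.}

Put $r_j=L-N+a_j$ for $j\in[k]$, and $r_0=r_{k+1}=L$. Regime $j$ consists of the last $L-r_{j-1}$ blocks of stretch $j-1$ and the first $r_j$ blocks of stretch $j$. Thus $n_j=Mb_j$, where $b_j=L-r_{j-1}+r_j$. If $a\in[N]^k$, then $b_j\geq r_j>L-N\geq\rho L$, so $\pi(a)$ is admissible.

Let $R_j=Q_{j-1}(L-r_{j-1})\cup P_j(r_j)$, with $Q_0(0)=\emptyset$. By \eqref{eq:weights} and the disjointness of the pools,
\begin{equation}\label{eq:R}
W(R_j)=2Hb_j,\qquad \sum_{i<j}W(R_i\cap R_j)=LV(a).
\end{equation}
Define
\[
\xi_c=\Phi(cZ+h_c)-\Phi(cZ),\qquad z=\frac1M\Bigl(\Phi(0)+\sum_{c=1}^{d'}\bigl(\Phi(cZ)+\Phi(cZ+h_c)\bigr)\Bigr).
\]
The counts in \eqref{eq:high} telescope. Of the $2b_j$ ideal residuals of regime $j$ at site $c$, exactly $b_j+\mathbf 1\{c\in R_j\}$ are high. The sum of $\Phi$ over the ideal residuals of this regime is therefore $n_jz+v_j$, where $v_j=\sum_{c\in R_j}\xi_c$. By \eqref{eq:anova}, the criterion of the ideal residuals is
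\begin{equation}\label{eq:ideal}
\tilde S=\sum_j\frac{\|v_j\|^2}{n_j}-\frac1T\Bigl\|\sum_jv_j\Bigr\|^2=\sum_{c,c'}\Gamma_{cc'}\langle\xi_c,\xi_{c'}\rangle.
\end{equation}
Each coefficient $\Gamma_{cc'}$ is a difference of two numbers in $[0,k+1]$. Hence $\sum_{c,c'}|\Gamma_{cc'}|\leq(k+1)d'^2\leq T^2$.

If $\langle\xi_c,\xi_{c'}\rangle$ is replaced by $\lambda W_c\mathbf 1\{c=c'\}$, then by \eqref{eq:R} and $\sum_jb_j=(k+1)L$ the expression \eqref{eq:ideal} becomes
\[
\frac{2\lambda H(k+1)}{M}-\frac{2\lambda H(k+1)L+2\lambda LV(a)}{(k+1)LM}=\Lambda\bigl(G-V(a)\bigr).
\]

We bound the error of this replacement. On the diagonal, $\|\xi_c\|^2=h_c^\alpha$. Since $(\lambda W_c)^{1/\alpha}\geq\lambda^{1/2}$,
\[
0\leq\lambda W_c-h_c^\alpha\leq\lambda W_c\bigl(1-(1-\lambda^{-1/2})^2\bigr)\leq2W_c\lambda^{1/2}\leq HT\lambda^{1/2}.
\]
For $c\neq c'$, polarization and two integrations give
\[
\langle\xi_c,\xi_{c'}\rangle=\frac{\alpha(\alpha-1)}2\int_0^{h_c}\!\!\int_0^{h_{c'}}\bigl|(c-c')Z+s-s'\bigr|^{\alpha-2}\,ds'\,ds.
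\]
By \eqref{eq:Z}, this has absolute value at most $h^2(Z/2)^{\alpha-2}\leq1$. Consequently,
\[
\bigl|\tilde S-\Lambda(G-V(a))\bigr|\leq HT^3\lambda^{1/2}.
\]

It remains to pass to the actual residuals. Since $M\geq2k$, we have $\Lambda G\leq\lambda H$, and so $\tilde S\leq2\lambda H$. Lemma~\ref{lem:anchor}(i) and Corollary~\ref{cor:multi}(i) give
\[
|S_\alpha-\tilde S|\leq2(2\lambda HT)^{1/2}+T\leq HT^3\lambda^{1/2}.
\]
The total error is at most $2HT^3\lambda^{1/2}=\lambda/(4T)\leq\Lambda/8$, which proves (i). \qed

\subsection*{A.5. Proof (of Proposition~\ref{prop:width})}

Let $N=2^\nu$, let $D=[k]\times[\nu]\times\{0,1\}$ with unit weights, and let $H=k\nu$. Let $A_j(a_j)$ consist of the $\nu$ triples $(j,i,\epsilon)$ in which $\epsilon$ is the $i$th binary digit of $a_j-1$. For each $a^\star\in[N]^k$, apply Proposition~\ref{prop:encode} with $A_{k+1}=\bigcup_jA_j(a_j^\star)$. Here $M=\Theta(\nu)$ and $T=\Theta(\nu2^\nu)$. By part (iii), the $N^k$ series differ only in their last $M$ observations.

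Sets from different lists are disjoint. Hence $V(a^\star)=k\nu$, while $V(a)\leq k\nu-1$ for every other $a\in\mathcal A$. By parts (i) and (ii), $\pi(a^\star)$ is the unique global minimizer.

The last change point of $\pi(a^\star)$ takes one of $N$ values, all at most $T-M$. At these $N$ dates, a procedure of width $B$ stores the same partitions for all the series. It can therefore return at most $BN$ of the partitions $\pi(a^\star)$. \qed

\subsection*{A.6. Proof (of Proposition~\ref{prop:clique})}

Fix $\nu\geq2$ and let $m=k\nu$. Consider an $m$-partite graph with $n$ vertices in each part and integer edge weights in $[1,n^b]$. The unweighted case corresponds to $b=0$. Let $D$ be the set of edges, and let $H=m^2n^{b+2}$.

Divide the parts into $k$ groups of $\nu$ parts. The $j$th list has one set for each of the $N=n^\nu$ ways of choosing a vertex from every part of group $j$. This set contains the edges between two chosen vertices, and all edges from a chosen vertex to a vertex of another group. Let $A_{k+1}$ consist of all edges whose endpoints lie in the same group.

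For $i<j\leq k$, the set $A_i\cap A_j$ consists of the edges between the vertices chosen in groups $i$ and $j$. The set $A_j\cap A_{k+1}$ consists of the edges between the vertices chosen in group $j$. Thus $V(a)$ is the total weight of the edges among the $m$ chosen vertices.

The series of Proposition~\ref{prop:encode} has length $n^\nu\leq T=O(n^{\nu+2})$. Its entries are bounded by a power of $T$ whose exponent does not depend on $n$. Since $V$ is integer-valued, Corollary~\ref{cor:decode} turns a solution of \eqref{eq:task} with $\delta=0$ into an optimal selection. Therefore
\[
\kappa_wk\nu\leq\cl_w(k\nu)\leq(\nu+2)\,e_k(0).
\]
Letting $\nu\to\infty$ proves the first inequality.

In the unweighted case, $G=O(n^2)$. If $\nu>2/\theta$, then $T^{-\theta}G\leq n^{-\nu\theta}G<1/2$ for large $n$. A solution of \eqref{eq:task} with $\delta=T^{-\theta}$ then also gives an optimal selection, and this is an $m$-clique if the graph has one. Hence $\kappa_uk\nu\leq(\nu+2)e_k(T^{-\theta})$, and we again let $\nu\to\infty$.

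Finally, take $\nu=1$ and $b=0$, and let $k$ vary. The length $T$ is polynomial in $k$ and $n$. Also $H=k^2n^2\leq T^2$, so the entries are at most $T^{3C_1}$, where $C_1$ does not depend on $k$. This is a polynomial reduction from the NP-complete problem of deciding whether a $k$-partite graph has a $k$-clique. \qed

\subsection*{A.7. Proof (of Proposition~\ref{prop:gap})}

Let $c_0=\eta/(192\Delta)$ and $m=\lfloor c_0\min(k,1/\delta)\rfloor$. We prove the claim with $c=\sigma c_0/6$. If $m=0$, it follows from $e_k(\delta)\geq1$. Assume therefore that $1\leq m\leq k$, and put $R=\lfloor k/m\rfloor\geq k/(2m)$.

\medskip
\textbf{Step 1: We build a selection problem.}

Take a formula as in Gap-ETH with $n\geq m$ clauses. Divide the clauses into $m$ groups of at most $\lceil n/m\rceil$ clauses. Let $D$ consist of the pairs $(v,0)$ and $(v,1)$ for the variables $v$ that occur in the formula, with unit weights.

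For each group, list the assignments to its variables that satisfy all its clauses, viewed as subsets of $D$. If a list is empty, the formula is unsatisfiable. Otherwise repeat entries until each list has length $N=8^{\lceil n/m\rceil}$. Use $R$ copies of each of the $m$ lists. The remaining $k-Rm$ lists contain only the empty set, and $A_{k+1}=\emptyset$. We may take $H=3\lceil n/m\rceil\leq6n/m$.

Given a selection, let $s_v^0$ and $s_v^1$ count the selected sets that contain $(v,0)$ and $(v,1)$. Their sum $s_v\geq R$ does not depend on the selection. With $V_0=\sum_v\binom{s_v}2$, we have
\[
V(a)=V_0-\sum_vs_v^0s_v^1.
\]

\medskip
\textbf{Step 2: We separate the two cases.}

If the formula is satisfiable, then $V^\star=V_0$. Suppose instead that every assignment violates at least $\eta n$ clauses. Given a selection, assign to each variable its majority value. For each violated clause, each of the $R$ selected assignments of its group disagrees with the majority on some variable of that clause. One such disagreement is counted for at most $\Delta$ clauses. Hence $\sum_v\min(s_v^0,s_v^1)\geq\eta nR/\Delta$. Since $\max(s_v^0,s_v^1)\geq R/2$, it follows that
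\[
V^\star\leq V_0-\frac{\eta nR^2}{2\Delta}\leq V_0-g,\qquad\text{where }g=\frac{\eta nk^2}{8\Delta m^2}.
\]
On the other hand, $\delta\leq c_0/m$ gives
\[
\delta G\leq\frac{c_0}m\cdot2k^2\cdot\frac{6n}m=\frac g2.
\]
For large $n$ we have $g>1$. The selection obtained from Corollary~\ref{cor:decode} then has $V(a)>V_0-g$ in the first case and $V(a)\leq V_0-g$ in the second.

\medskip
\textbf{Step 3: We compare the running times.}

The series has length $T=O(n8^{n/m})$, and its entries are bounded by a fixed power of $T$. For any $e>e_k(\delta)$, the two cases can thus be distinguished in time $n^{O(1)}2^{3en/m}$. Gap-ETH forces
\[
e_k(\delta)\geq\frac{\sigma m}3\geq\frac{\sigma c_0}{6}\min(k,1/\delta),
\]
as claimed. \qed

\subsection*{A.8. Proof (of Proposition~\ref{prop:upper})}

\textbf{Step 1: We tabulate the distances.}

Comparison with $\beta=0$ gives $\psi(-\hat u_t)\leq\sum_{s\in I}\psi(-y_s)$. As in Appendix~A.2, all residuals are therefore bounded by a power of $T$. There are $O(T^4)$ pairs of intervals, and each energy distance is a sum of $O(T^2)$ terms. By \ref{as:3}, all numbers
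\[
\mathcal D(I,J)=\|\bPhi(U(I))-\bPhi(U(J))\|^2=\tfrac12\mathcal E_\alpha(U(I),U(J))
\]
can be computed to any fixed inverse-polynomial accuracy in time $T^{6+o(1)}$.

Round each possible term of \eqref{eq:criterion} to a non-negative multiple of $T^{-b-3}$, with error at most $T^{-b-3}$. The criterion of any partition changes by at most $T^{-b-1}/2$. Hence, for $\delta\leq1$, a partition that minimizes the rounded criterion up to the factor $1+\delta$ satisfies \eqref{eq:task}. After rescaling, the rounded terms are polynomially bounded integers. Grid search now takes time $O(T^k)$, so $e_k(0)\leq\max(k,6)$.

\medskip
\textbf{Step 2: We reduce to weighted cliques.}

Divide the $k+1$ regimes into $m$ non-empty runs of at most $\lfloor k/m\rfloor+1$ consecutive regimes. Enumerate the at most $T^{m-1}$ positions of the change points between the runs. For each position, every run has at most $n=T^{\lfloor k/m\rfloor}$ subdivisions that respect the minimum length. Skip the position if some run has none. Otherwise make the subdivisions of each run the vertices of one part, repeating vertices until there are $n$.

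The weight of an edge is the sum of the rounded terms for the pairs of regimes with one regime in each of its endpoints. The terms for the pairs inside a vertex of part $i$ are added to every edge from that vertex to part $i+1$, modulo $m$. The weight of a clique is then the rounded criterion of the corresponding partition. Subtracting all weights from a large integer turns minimization into maximization. The total time is $T^{6+o(1)}+T^{m-1}O(n^e)$ for any $e>\cl_w(m)$, which proves the first bound.

\medskip
\textbf{Step 3: We reduce to unweighted cliques.}

In the minimization problem of step 2, truncate each edge weight to its leading $\lceil\theta\log_2T\rceil+1$ binary digits. This decreases it by a factor of at most $1+T^{-\theta}$ and leaves $O(T^\theta\log T)$ possible values. Enumerate all ways of prescribing one value for each of the $\binom m2$ pairs of parts. For each of them, keep the edges with the prescribed truncated weights and search for an $m$-clique. Among all cliques found, return one of smallest truncated weight. It minimizes the rounded criterion up to the factor $1+T^{-\theta}$, and counting the clique searches gives the second bound. \qed

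\subsection*{A.9. Proof (of Proposition~\ref{prop:ptas})}

Let $\bPhi=T^{-1}\sum_jn_j\bPhi_j$ be the pooled mean of a partition. By \eqref{eq:anova}, its cost for the center $z$ is
\[
\sum_jn_j\|\bPhi_j-z\|^2=S_\alpha+T\|\bPhi-z\|^2\geq S_\alpha.
\]
Take an optimal partition. Following \citet{inaba94}, draw $J_1,\dots,J_s$ independently from its regimes, choosing $I_j$ with probability $n_j/T$. Each $\bPhi(U(J_i))$ has mean $\bPhi$ and variance $S_\alpha^\star/T$. The expected cost of the optimal partition for the resulting center is thus $(1+1/s)S_\alpha^\star$. Some center from step 1 therefore admits a cost of at most $(1+\delta)S_\alpha^\star$. The criterion of the returned partition is no larger than this.

The cost of an interval $I$ can be read from the table of Appendix~A.8, because
\[
\|\bPhi(U(I))-z\|^2=\frac1s\sum_i\mathcal D(I,J_i)-\frac1{s^2}\sum_{i<i'}\mathcal D(J_i,J_{i'}).
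\]
Computing each interval cost to within $T^{-b-2}$ adds at most $2T^{-b-1}\leq T^{-b}$ to the guarantee. There are at most $T^{2s}$ centers, and each dynamic program takes $O((k+s^2)T^2)$ operations. Together with the time for the table, this proves the proposition. \qed

\end{document}
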